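# Perturbed Wishart test matrices lose the P₀ property together with monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A\in\mathbb R^{m\times n}$, $m\ge n$, and $B\in\mathbb R^{n\times n}$ have independent entries with a common symmetric subgaussian law of variance one and bounded density. We ask when the test matrix $A^TA+tB$ is a $P_0$-matrix. If $m/n\to1$, then with high probability every $P_0$-matrix near $A^TA$ is almost monotone. Moreover, the ratio of the largest noise levels $t$ allowed by the $P_0$ property and by monotonicity tends to one in probability. For square $A$, both levels have order $1/n$ and a universal limit law. If $m/n\to\rho\in(1,\infty)$, the ratio stays away from one. As an application, the random problems used by Liu, Dong and Tang to test a smoothing Newton method for the $P_0$-NCP fail to be $P_0$-NCPs with probability tending to one.

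**Key-Words:** complementarity problem, $P_0$-matrix, monotonicity, random test problem, smoothing Newton method

## 1 Introduction

Given $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$. Smoothing Newton methods are usually analyzed for $P_0$-functions. These are the maps for which any two points $u\ne v$ have a coordinate with $u_i\ne v_i$ and $(u_i-v_i)(f_i(u)-f_i(v))\ge0$. A linear map has this property exactly when its matrix $M$ is a $P_0$-matrix, meaning that all principal minors are nonnegative. If they are all positive, $M$ is a $P$-matrix. We call $M$ *monotone* if $x^TMx\ge0$ for all $x$. Monotone matrices are $P_0$-matrices.

A standard family of test problems, going back to Harker and Pang [8], is built on $A^TA+B$ with $B$ skew-symmetric, and is therefore monotone. Liu, Dong and Tang [9] tested their method for the $P_0$-NCP on a variant in which all entries of $B$ are independent. This looks like a convenient way to generate nonmonotone $P_0$ problems. We ask whether it is one: how much more noise does the $P_0$ property tolerate than monotonicity does?

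Recognizing $P$-matrices is co-NP-complete [6], and for random matrices one normally uses positive definiteness as a sufficient condition. The closest work that we know, by Clenet, Massol and Najim [4], treats random perturbations of the identity in this way. We know of no earlier determination of the $P_0$ threshold for a dense nonsymmetric random ensemble.

For $A$ and $B$ as in the abstract, put
$$W=A^TA,\qquad M_t=W+tB,$$
$$t_{\rm mon}=\sup\{t\ge0: M_t\text{ is monotone}\},\qquad t_P=\sup\{t\ge0:M_t\text{ is a }P_0\text{-matrix}\}.$$
Almost surely $M_t$ is a $P$-matrix for $0\le t<t_{\rm mon}$. We prove that $t_P/t_{\rm mon}\to1$ in probability when $m/n\to1$, and that this fails when $m/n\to\rho\in(1,\infty)$. The main step is a statement about all small perturbations of a nearly square Wishart matrix, including perturbations that depend on $A$. It says that the $P_0$ property keeps the angle between $x$ and $Mx$ below $\pi/2$ plus a small error.

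The reason is that an approximate null vector of $A$ is almost determined by its signs. This idea comes from random hyperplane tessellations [11]. Our route to it uses the universality theorem of Oymak and Tropp [10]. Gaussian behavior of approximate eigenvectors was established for random regular graphs in [2], and Lemma 9 uses the submatrix argument behind no-gaps delocalization [15].

Section 2 studies approximate null vectors, and Section 3 treats the $P_0$-matrices near $W$. The threshold and its limit law are obtained in Section 4. Section 5 deals with tall matrices, Section 6 returns to the test problems of [9], and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B_s,B_a$ for the symmetric and skew-symmetric parts of $B$. The matrix $A_J$ consists of the columns of $A$ indexed by $J$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

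## 2 Approximate null vectors

Throughout, the entries of $A$ and $B$ are independent and have one fixed law, which is symmetric and subgaussian with variance one and bounded density. We assume $m\ge n$, and **in Sections 2–4 we assume $m/n\to1$.** Put $N=m-n+1$, and let $w_1\le\dots\le w_n$ be the eigenvalues of $W$. We use three known facts, which only require $m=O(n)$.

**(F1)** If $X$ has independent entries with our law and $\Pi,\Pi'$ are fixed orthogonal projections of rank at most $d$, then
$$\mathbb P\big(\|\Pi X\Pi'\|>C(\sqrt d+u)\big)\le2e^{-u^2}\qquad(u\ge0).$$
This is the net argument of [17, Theorem 4.4.5]. In particular, $\|A\|,\|B\|\le C\sqrt n$ w.h.p.

**(F2)** By [18, Corollary 1.12] and [13], respectively, for $1\le j\le n$ and $u>0$,
$$\mathbb P\big(c(N+j)^2\le nw_j\le C(N+j)^2\big)\ge1-e^{-c(N+j)},\qquad \mathbb P(nw_1\le u^2N^2)\le Cu+e^{-cn}.$$

**(F3)** Fix $r>0$. Let $T_n$ be closed subsets of the unit sphere of $\mathbb R^n$ with $\mathbb E\sup_{x\in T_n}g^Tx\le(1-r)\sqrt n$, where $g$ is standard Gaussian. Then w.h.p. $\|Ax\|\ge r\sqrt n/2$ for all $x\in T_n$. This is the lower bound in [10, Theorem II], applied to the first $n$ rows of $A$.

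We exploit the $P_0$ property through a classical consequence.

**Lemma 1.** *If $M$ is a $P_0$-matrix and $x\in\mathbb R^n$, there is a unit vector $z$ such that*
$$x_iz_i\ge0,\qquad x_i(M^Tz)_i\ge0\qquad\text{for all }i. \tag{1}$$

**Proof:** Choose a diagonal matrix $D$ with diagonal entries $\pm1$ and $Dx\ge0$. For $s>0$, the matrix $DM^TD+sI$ is a $P$-matrix. Hence it maps some positive unit vector to a positive vector [5, Section 3.3]. Take a limit point $u$ of these unit vectors as $s\to0$, and put $z=Du$. □

Call a unit vector $x$ *$\varepsilon$-null* if $\|Ax\|\le\varepsilon\sqrt n$. Let $\nu_x$ be the empirical distribution of the numbers $\sqrt n\,x_i$. We write $\mathcal N$ for the standard normal law and $\operatorname{dist}$ for the quadratic Wasserstein distance. Matching coordinates shows that $\operatorname{dist}(\nu_x,\nu_z)\le\|x-z\|$.

**Lemma 2.** *For every $\alpha\in(0,1)$, w.h.p. every $(\alpha^2/20)$-null vector $x$ satisfies $\operatorname{dist}(\nu_x,\mathcal N)<\alpha$.*

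**Proof:** Let $T_n$ be the set of unit vectors with $\operatorname{dist}(\nu_x,\mathcal N)\ge\alpha$, and put $\hat g=g/\|g\|$. By the law of large numbers, $\operatorname{dist}(\nu_{\hat g},\mathcal N)\le\alpha/2$ w.h.p. On this event every $x\in T_n$ has $\|x-\hat g\|\ge\alpha/2$, so $\hat g^Tx\le1-\alpha^2/8$. Since $\|g\|$ and $\hat g$ are independent, (F3) applies for large $n$ with $r=\alpha^2/9$. □

**Lemma 3.** *For every $\delta\in(0,1)$ there is $\kappa>0$ such that w.h.p. any two $\kappa$-null vectors with $x_iz_i\ge0$ for all $i$ satisfy $\|x-z\|\le\delta$.*

**Proof:** Consider the closed set $\Sigma=\{(a,b):|b|\le2|a|/\delta\}$. There is $\alpha\in(0,1)$ such that no probability measure on $\Sigma$ has all its projections onto unit directions within distance $\alpha$ of $\mathcal N$. Otherwise, by the Cramér–Wold theorem, a sequence of measures on $\Sigma$ would converge weakly to the standard Gaussian measure on $\mathbb R^2$, which is impossible.

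Put $\kappa=\delta\alpha^2/80$, and suppose that $\|x-z\|>\delta$. The vectors
$$u=\frac{x+z}{\|x+z\|},\qquad v=\frac{x-z}{\|x-z\|}$$
are orthonormal, and $\sqrt2\le\|x+z\|\le2$. Since $|x_i-z_i|\le|x_i+z_i|$, the empirical distribution of the points $\sqrt n(u_i,v_i)$ is supported on $\Sigma$. Every unit vector in the span of $u,v$ is $(4\kappa/\delta)$-null. By Lemma 2, all projections of this distribution are within $\alpha$ of $\mathcal N$, a contradiction. □

The next lemma says that $Wz$ cannot be large and nearly sparse at the same time.

**Lemma 4.** *For every $\kappa>0$ there is $\eta\in(0,1)$ such that the following holds w.h.p. If $\|z\|=1$ and $\|(Wz)_{J^c}\|\le\eta n$ for some $J$ with $|J|\le\eta n$, then $z$ is $\kappa$-null.*

**Proof:** Fix a small $\theta>0$ and put $d=\lceil\theta n\rceil$. By (F2) and $m-n=o(n)$, w.h.p. $AA^T$ has at most $2d$ eigenvalues below $c\theta^2n$. For $|J|\le d$, the matrix $A_{J^c}A_{J^c}^T=AA^T-A_JA_J^T$ then has at most $3d$ such eigenvalues.

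Let $Q_J$ project onto eigenvectors for its $3d$ smallest eigenvalues. This projection is independent of $A_J$. By (F1), $\|Q_JA_J\|\le C\sqrt d$ except with probability $2e^{-d}$. If $\eta\le\theta$ is small enough, a union bound makes this estimate hold w.h.p. for all $|J|\le\eta n$.

For $z$ as in the statement, put $u=Az$. Then $\|u\|\le C\sqrt n$ and $\|A_{J^c}^Tu\|\le\eta n$, so $\|(I-Q_J)u\|\le C\eta\sqrt n/\theta$. Therefore
$$\|Az\|^2\le\|A^Tu\|\le\eta n+\|A_J^TQ_Ju\|+\|A\|\,\|(I-Q_J)u\|\le C(\sqrt\theta+\eta/\theta)n.$$
Here $C$ does not depend on $\theta$ or $\eta$. Choose first $\theta$ and then $\eta$ sufficiently small. □

## 3 The P₀-matrices near a Wishart matrix

**Theorem 5.** *Let $m/n\to1$. For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that w.h.p. every $P_0$-matrix $M$ with $\|M-W\|\le\varepsilon n$ satisfies*
$$x^TMx\ge-\delta\|x\|\,\|Mx\|\qquad\text{for all }x\in\mathbb R^n. \tag{2}$$

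**Proof:** Take $\kappa$ from Lemma 3 and then $\eta$ from Lemma 4. It suffices to consider unit vectors with $x^TMx<0$. For such a vector,
$$\|Ax\|^2\le\varepsilon n,\qquad \|Mx\|\le C\sqrt\varepsilon\,n.$$
If $\varepsilon$ is small, $x$ is $\kappa$-null. By Lemma 2, we may also arrange that at most $\eta n/2$ coordinates satisfy $|x_i|<\eta/(4\sqrt n)$.

Let $z$ be given by Lemma 1. Then
$$0\le\sum_i|x_i|\,|(M^Tz)_i|=z^TMx\le C\sqrt\varepsilon\,n. \tag{3}$$
At most $\eta n/2$ terms of this sum exceed $2C\sqrt\varepsilon/\eta$. Hence there is a set $J$ with $|J|\le\eta n$ outside which $|(M^Tz)_i|\le8C\sqrt{\varepsilon n}/\eta^2$. For small $\varepsilon$ it follows that
$$\|(Wz)_{J^c}\|\le(8C\sqrt\varepsilon/\eta^2+\varepsilon)n\le\eta n.$$
By Lemma 4, $z$ is $\kappa$-null. Now (1) and Lemma 3 give $\|x-z\|\le\delta$. Using (3), we obtain
$$x^TMx=z^TMx+(x-z)^TMx\ge-\delta\|Mx\|.\qquad\square$$

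**Remark 6.** Since $\|W\|$ has order $n$, the theorem covers a ball of fixed relative radius. One cannot take $\delta=0$. For any fixed $s>0$, the matrix $M=(I+se_ie_i^T)W$ is a $P$-matrix, while the symmetric part of $W^{-1/2}MW^{-1/2}$ has the eigenvalue
$$1+\frac s2\Big(1-\sqrt{W_{ii}(W^{-1})_{ii}}\Big).$$
W.h.p. this is negative for some $i$, because $\min_iW_{ii}\ge n/2$ and, by the Marchenko–Pastur law, $\operatorname{tr}W^{-1}\to\infty$.

## 4 Threshold analysis

To apply Theorem 5, we need more than a vector with $x^TM_tx<0$. The angle between $x$ and $M_tx$ must exceed $\pi/2$ by an amount independent of $n$.

Let $\Pi_d$ be the orthogonal projection onto the span $V_d$ of the eigenvectors of $W$ for $w_1,\dots,w_d$. Put $R_d=W^{-1/2}(I-\Pi_d)$, so that $R_0=W^{-1/2}$ and $R_n=0$.

**Lemma 7.** *For every $\beta>0$ there is an integer $K$ such that, for large $n$, the following hold with probability at least $1-\beta$.*

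(i) *$K^{-1}(N+j)^2\le nw_j\le K(N+j)^2$ for $1\le j\le n$.*

(ii) *$\|\Pi_dB\Pi_d\|\le K\sqrt d$ for $1\le d\le n$.*

(iii) *For $K\le d\le n$, some unit vector $x\in V_d$ has $x^TBx\le-\sqrt d/K$.*

**Proof:** Sum the first bound of (F2) over the indices for which $N+j$ exceeds a large constant. The remaining indices are handled by the ordering of the $w_j$ and the second bound. This gives (i). For (ii), condition on $A$, apply (F1) with $u$ a large multiple of $\sqrt d$, and sum over $d$.

The map $B\mapsto X=\Pi_dB_s\Pi_d$ is an orthogonal projection of rank $d(d+1)/2$ on the space of matrices. Hence the squared Frobenius norm $\|X\|_F^2$ has mean $d(d+1)/2$ and variance $O(d^2)$. Also, $\operatorname{tr}X$ has mean zero and variance $d$. Thus $\|X\|_F^2\ge d^2/4$ and $\operatorname{tr}X\le d$, except with probability $C/d$. With $\lambda=\max\{0,-\lambda_{\min}(X)\}$, part (ii) gives
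$$d^2/4\le\|X\|\sum_i|\lambda_i(X)|\le K\sqrt d\,(d+2d\lambda).$$
So $\lambda\ge\sqrt d/(16K)$ for large $d$. Sum the failure probabilities over large powers of two. Since the spaces $V_d$ increase with $d$, (iii) follows after enlarging $K$. □

**Lemma 8.** *Suppose that (i)–(iii) of Lemma 7 hold and $n\ge\max\{K,N\}$. Then, with constants depending only on $K$,*
$$cN^{3/2}/n\le t_{\rm mon}\le CN^{3/2}/n. \tag{4}$$
*For every $\gamma\in(0,1)$ there is $\delta=\delta(K,\gamma)\in(0,1)$ such that $M_t$ violates (2) whenever $(1+\gamma)t_{\rm mon}\le t\le\sqrt n$.*

**Proof:** Put $D=N+d$. Split the indices $j>d$ into blocks $2^iD<N+j\le2^{i+1}D$, where $i\ge0$. On the $i$th block, $w_j^{-1/2}\le C\sqrt n/(2^iD)$ and $j\le2^{i+1}D$. Apply Lemma 7(ii) to pairs of blocks and sum the geometric series. For $0\le d'\le d$ this gives
$$\|R_d\|\le\frac{C\sqrt n}{D},\qquad \|R_dB\Pi_d\|\le C\sqrt{\frac nD},\qquad \|R_dBR_{d'}\|\le\frac{Cn}{\sqrt D\,(N+d')}. \tag{5}$$
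The same bounds hold for $B^T$ and $B_s$. The case $d=d'=0$ gives the lower bound in (4).

Let $\lambda=-\lambda_{\min}(W+tB_s)$. By Lemma 7(i) and (iii),
$$\lambda\ge\frac{t\sqrt d}{K}-\frac{4Kd^2}{n}\qquad\text{for }\max\{K,N\}\le d\le n. \tag{6}$$
The choice $d=\max\{K,N\}$ gives the upper bound in (4).

Now let $(1+\gamma)t_{\rm mon}\le t\le\sqrt n$, and put $\ell=(nt)^{2/3}$. Then $cN\le\ell\le n$. We claim that
$$\lambda\ge c\gamma\ell^2/n. \tag{7}$$
Fix $a\in(0,1)$ with $\sqrt a/K\ge32Ka^2$. If $a\ell\ge\max\{K,N\}$, then (7) follows from (6) with $d=\lceil a\ell\rceil$. Otherwise $\ell\le CN$. In that case a unit null vector $x$ of $W+t_{\rm mon}B_s$ satisfies
$$x^TM_tx=-(t/t_{\rm mon}-1)\,x^TWx\le-\gamma w_1,$$
which again gives (7).

Take $d=\min\{n,\lceil L\ell\rceil\}$, where $L=L(K,\gamma)$ is large, and write $\Pi=\Pi_d$, $R=R_d$. By (5) and (7), there is $\zeta$ with $\zeta^2=C\ell^2/(Ln)$ such that
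$$t\|RBR\|\le\tfrac12,\qquad t\|RB\Pi\|,\ t\|\Pi BR\|\le\zeta,\qquad \zeta\|R\|\le\tfrac12,\qquad 8\zeta^2\le\lambda.$$
Every vector has the form $p+Rh$ with $p\in V_d$ and $h\perp V_d$, and
$$(p+Rh)^TM_t(p+Rh)\ge p^TM_tp-2\zeta\|p\|\,\|h\|+\tfrac12\|h\|^2\ge p^TM_tp-2\zeta^2\|p\|^2.$$
Apply this to a unit vector at which the quadratic form equals $-\lambda$. Its component $p$ satisfies $0<\|p\|\le1$. After normalizing, we have a unit vector $p\in V_d$ with $p^TM_tp\le-\lambda+2\zeta^2$.

We now correct $p$ so that its image lies in $V_d$. Set
$$h=-(I+tRBR)^{-1}tRBp,\qquad x=p+Rh.$$
Then $h\perp V_d$, $\|h\|\le2\zeta$ and $\|x\|\le2$. Moreover, $RM_tx=tRBp+h+tRBRh=0$. Hence $M_tx=\Pi M_tp+t\Pi BRh$, and so
$$x^TM_tx=p^TM_tx\le-\lambda+4\zeta^2\le-\lambda/2,$$
$$\|M_tx\|\le w_d+Kt\sqrt d+2\zeta^2\le C(K,L)\,\ell^2/n.$$
Together with (7), these inequalities prove the lemma. □

Noise of order $\sqrt n$ or more is outside the range of Theorem 5 and needs a separate argument.

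**Lemma 9.** *For every $\theta>0$, w.h.p. no $M_t$ with $t\ge\theta\sqrt n$ is a $P_0$-matrix.*

**Proof:** Let $w$ have the Marchenko–Pastur law on $[0,4]$. Since $\mathbb Ew^{-2}=\infty$, we can fix $\lambda>0$ with $\mathbb E(w/\theta+\lambda)^{-2}>1$. Put
$$X_a=aW/n+B/\sqrt n+\lambda I,\qquad 0\le a\le1/\theta.$$
For $a=\sqrt n/t$, the matrix $X_a-\lambda I$ is a positive multiple of $M_t$. W.h.p. $\|W\|/n\le C_0$ and $\|X_a\|\le C_0$ for all $a$, for some constant $C_0\ge1$.

First, the smallest singular value of $X_a$ tends to zero in probability, uniformly in $a$. Indeed, by [7], for fixed $a$ the spectral distribution of $X_aX_a^T$ has a limit whose Stieltjes transform satisfies
$$S(\omega)=\mathbb E\left[\frac{(aw+\lambda)^2}{1+S(\omega)}-(1+S(\omega))\,\omega\right]^{-1}.$$
If zero were outside the support of this limit, letting $\omega\to0$ would give
$$\mathbb E(aw+\lambda)^{-2}=\frac{S(0)}{1+S(0)}<1,$$
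contrary to the choice of $\lambda$. Uniformity follows because $X_a$ is $C_0$-Lipschitz in $a$.

Second, there is $b\in(0,1)$ such that w.h.p., for all $a$, all vectors $v$ and all index sets with $|J'|\ge|J|+n/5$,
$$\|(X_a)_{J'J}\,v\|\ge b\|v\|,\qquad \|(X_a^T)_{J'J}\,v\|\ge b\|v\|. \tag{8}$$
To see this, condition on $A$ and fix a unit vector $v$. The coordinates of $B_{J'J}v$ are independent and have uniformly bounded densities [14]. Thus $\mathbb P(\|(X_a)_{J'J}v\|\le3b)\le(Cb)^{|J'|}$. Nets of mesh $b/C_0$ for $v$ and $a$ have at most $(C/b)^{|J|+1}$ pairs of points. The union bound over the nets and index sets is at most $C^nb^{n/5-1}$, which tends to zero for small $b$. The transpose is treated in the same way.

Suppose now that $X_a-\lambda I$ is a $P_0$-matrix. Choose a unit vector $x$ with $\|X_ax\|=o(1)$. Fewer than $n/5$ coordinates satisfy $|x_i|<b/(4C_0\sqrt n)$. Otherwise, deleting them would leave a vector of norm at least $3/4$ whose image has norm at most $b/4+o(1)$, contrary to (8).

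Lemma 1 gives a unit vector $z$ with
$$x_i(X_a^Tz)_i\ge\lambda x_iz_i\ge0,\qquad \sum_ix_i(X_a^Tz)_i=o(1).$$
By Markov's inequality, there is a set $J$ with $|J|\le2n/5$ outside which both $z_i$ and $(X_a^Tz)_i$ are uniformly $o(n^{-1/2})$. Then $\|z_J\|\to1$ and $\|(X_a^T)_{J^cJ}\,z_J\|\to0$. This contradicts (8). □

**Theorem 10.** *If $m/n\to1$, then*
$$t_P/t_{\rm mon}\to1\quad\text{in probability}.$$
*Moreover, $nt_P/(m-n+1)^{3/2}$ and its reciprocal are bounded in probability.*

**Proof:** Fix $\beta,\gamma\in(0,1)$. Choose in turn $K$ from Lemma 7, $\delta$ from Lemma 8 and $\varepsilon\le1$ from Theorem 5. Work on the corresponding events. If
$$(1+\gamma)t_{\rm mon}\le t\le\varepsilon\sqrt n/K,$$
then $\|M_t-W\|\le\varepsilon n$ and $M_t$ violates (2). Hence $M_t$ is not a $P_0$-matrix. Lemma 9 covers all $t\ge\varepsilon\sqrt n/K$. Therefore $t_{\rm mon}\le t_P\le(1+\gamma)t_{\rm mon}$ with probability at least $1-\beta-o(1)$. The last assertion follows from (4). □

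For square matrices we can identify the limit law. When $m=n$, the sequence $(\sqrt{nw_j})_{j\ge1}$ converges in finite-dimensional distributions to a sequence $(\xi_j)$ of positive random variables. This limit is the hard-edge process of real Gaussian matrices [12], and it does not depend on the law of the entries [16, Theorem 6.2]. Let $g_{ij}$ be independent standard normal variables, independent of $(\xi_j)$, and put
$$Z=\sup_{d\ge1}\ \lambda_{\max}\left(\Big[\frac{g_{ij}+g_{ji}}{2\xi_i\xi_j}\Big]_{i,j\le d}\right).$$

**Theorem 11.** *Let $m=n$. Then $0<Z<\infty$ almost surely, and both $nt_P$ and $nt_{\rm mon}$ converge in distribution to $1/Z$. At every continuity point $\theta>0$ of this limit law,*
$$\mathbb P\big(A^TA+\tfrac\theta nB\text{ is a }P_0\text{-matrix}\big)\to\mathbb P(\theta Z\le1).$$

**Proof:** The number $Z_n=1/(nt_{\rm mon})$ is the positive part of the largest eigenvalue of $E=-R_0B_sR_0/n$. Define $Z_{n,d}$ in the same way from $\Pi_dE\Pi_d$. On the event of Lemma 7, (5) gives
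$$|Z_n-Z_{n,d}|\le2\|R_dB_sR_0\|/n\le C/\sqrt d. \tag{9}$$

Fix $d$, and let $v_1,\dots,v_d$ be orthonormal eigenvectors for $w_1,\dots,w_d$. By Lemma 2, $\operatorname{dist}(\nu_{v_j},\mathcal N)\to0$ in probability. Convergence in this distance implies uniform integrability of squares, so $\|v_j\|_\infty\to0$ in probability. Given $A$, the array $(v_i^TBv_j)_{i,j\le d}$ has identity covariance. By Lindeberg's theorem, its conditional law converges to that of $(g_{ij})_{i,j\le d}$.

Thus $Z_{n,d}$ converges in distribution to the positive part of the $d$th term in the definition of $Z$. These terms increase with $d$, and they are eventually positive because some $g_{ii}$ is positive. Hence (9) shows that $Z_n$ converges in distribution to $Z$, which is finite by (4). The remaining assertions follow from Theorem 10, since $M_t$ is a $P_0$-matrix for $t\le t_{\rm mon}$ and is not one for $t>t_P$. □

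## 5 Tall matrices

We now show that the assumption $m/n\to1$ in Theorem 10 is needed.

**Theorem 12.** *Let $m/n\to\rho\in(1,\infty)$. There is $\gamma>0$ such that w.h.p. $M_t$ is a $P$-matrix for all $0\le t\le(1+\gamma)t_{\rm mon}$. The same holds when $W$ is replaced by $nI$.*

**Proof:** By (F1) and (F2), w.h.p. the spectrum of $W$ lies in $[a_0n,Cn]$ for some $a_0>0$. By the semicircle law, w.h.p. $\lambda_{\min}(B_s)\le-\sqrt n$. Hence $c\le t_{\rm mon}/\sqrt n\le C$.

Put $Y=W+t_{\rm mon}B_s$, which is positive semidefinite. For a small $b\in(0,a_0/2)$, let $V$ be the span of the eigenvectors of $Y$ with eigenvalue at most $bn$. Define
$$F(x)=\sum_i|x_i|\,|(B_ax)_i|.$$
W.h.p. $F$ is $C\sqrt n$-Lipschitz on the unit ball. We show that it is large on the unit sphere of $V$. The constants below do not depend on $b$.

First, $\dim V\le Cbn$ w.h.p. Indeed, for fixed $s>0$ the spectral distribution of $W/n+sB_s/\sqrt n$ converges to a free convolution with the semicircle law of variance $s^2/2$ [1, Section 5.4]. This limit has density at most $C/s$ [3]. Approximate $t_{\rm mon}/\sqrt n$ by a point of a fixed grid of mesh $b$, and use Weyl's inequality.

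Second, w.h.p. every unit vector $v\in V$ satisfies $\|v\|_1\ge c_1\sqrt n$. From $v^TYv\le a_0n/2$ we get $|v^TBv|\ge c\sqrt n$. If $\|v\|_1<c_1\sqrt n$, then $J=\{i:|v_i|>n^{-1/2}\}$ satisfies $|J|\le c_1n$ and $\|v_{J^c}\|^2\le c_1$. Applying (F1) to $B_{JJ}$, with a union bound over $J$, gives
$$|v^TBv|\le C\sqrt{c_1\log(e/c_1)\,n}.$$
This is impossible when $c_1$ is small.

Third, we use the randomness left in $B_a$. Condition on $A$, on $B_s$, on all $|(B_a)_{ij}|$, and on the signs of those entries of $B_a$ whose modulus exceeds one. This fixes $V$. The remaining signs above the diagonal are independent and uniform, since $B_{ij}$ and $B_{ji}$ may be exchanged.

Let $U_{ij}=|(B_a)_{ij}|$ when this number is at most one, and $U_{ij}=0$ otherwise. The off-diagonal entries of $U$ have a common mean $u_0>0$, and w.h.p. $\|U-u_0\mathbf 1\mathbf 1^T\|\le C\sqrt n$. Adding a constant to a symmetric random variable does not decrease its mean absolute value. So, for a unit vector $v\in V$, the Khintchine and Cauchy–Schwarz inequalities bound the conditional mean of $F(v)$ from below by
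$$c\sum_i|v_i|\Big(\sum_jU_{ij}^2v_j^2\Big)^{1/2}\ge\frac c{\sqrt n}\sum_{i,j}U_{ij}|v_i||v_j|\ge\frac{c\,(u_0c_1^2n-C\sqrt n)}{\sqrt n}\ge4c_2\sqrt n.$$
As a function of the remaining signs, $F(v)$ is convex and $\sqrt2$-Lipschitz. By Talagrand's inequality [17, Section 5.2], $F(v)\ge2c_2\sqrt n$ except with probability $Ce^{-cn}$. A net of small constant mesh on the unit sphere of $V$ has at most $e^{Cbn}$ points. Fixing $b$ small enough, we obtain w.h.p.
$$F(v)\ge c_2\sqrt n\qquad\text{for all unit vectors }v\in V. \tag{10}$$

Finally, suppose that $M_t$ is not a $P$-matrix for some $t\le(1+\gamma)t_{\rm mon}$. Then $t\ge t_{\rm mon}$, and some unit vector $x$ has $x_i(M_tx)_i\le0$ for all $i$ [5, Section 3.3]. Since $M_t=Y+t_{\rm mon}B_a+(t-t_{\rm mon})B$,
$$x^TYx+\sum_i|x_i|\,|(M_tx)_i|=x^TYx-x^TM_tx\le C\gamma n.$$
Hence $\|Yx\|\le C\sqrt\gamma\,n$, and the same decomposition of $M_t$ gives $F(x)\le C\sqrt{\gamma n}$. Also, $x$ is within $C\sqrt{\gamma/b}$ of the unit sphere of $V$. For small $\gamma$ this contradicts (10). □

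For our entry laws, the case $W=nI$ shows that the centered model of [4] keeps the $P$ property strictly beyond the positive definite range used there.

## 6 Application to the test problems

The experiments in [9] use
$$f(x)=(p_j\arctan x_j)_{j\le n}+Mx+q,\qquad M=\tilde A^T\tilde A+\tilde B, \tag{11}$$
where $0<p_j<4$ and the $n\times n$ matrices $\tilde A,\tilde B$ have independent entries uniform on $[-20,20]$. The method takes Newton steps for
$$H(\mu,x,y)=\big(\mu,\ f(x)-y+\mu x,\ \Phi(\mu,x,y)+\mu y\big),$$
where $\Phi_i=\phi(\mu,x_i,y_i)$ and
$$\phi(\mu,a,b)=a+b-\sqrt{(a\cos^2\mu+b\sin^2\mu)^2+(a\sin^2\mu+b\cos^2\mu)^2+2\mu^2}.$$
Its analysis relies on the invertibility of $H'$ for $\mu>0$, which holds for $P_0$-functions.

**Corollary 13.** *With probability tending to one, the function (11) is not a $P_0$-function, even on $\mathbb R^n_+$. On the same event, for every sufficiently small $\mu>0$ (depending on the instance), $H'(\mu,x,y)$ is singular at some point $(x,y)$.*

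**Proof:** We have $M=\frac{400}{3}M_t$ with $t=\sqrt3/20$ and entries uniform on $[-\sqrt3,\sqrt3]$. By Theorem 10, $t_P\to0$ in probability, so w.h.p. $M$ is not a $P_0$-matrix.

Then there is $u\ne0$ with $u_i(Mu)_i<0$ whenever $u_i\ne0$ [5, Section 3.4]. Let $u^+$ and $u^-$ be the positive and negative parts of $u$. Since the arctangent is bounded, the points $ru^+$ and $ru^-$ violate the $P_0$ condition for large $r$.

Block elimination gives
$$\det H'=\det\big(\Phi'_x+(\Phi'_y+\mu I)(f'(x)+\mu I)\big).$$
For an index set $J$, take $(x_i,y_i)=(r,0)$ on $J$ and $(x_i,y_i)=(0,1)$ elsewhere. As $\mu\to0$, the determinant tends to $\det f'(x)_{JJ}$. This limit equals one for $J=\emptyset$. It is negative when $\det M_{JJ}<0$ and $r$ is large. For small $\mu>0$, the continuous function $\det H'(\mu,\cdot,\cdot)$ therefore takes both signs and has a zero. □

The corollary does not contradict the convergence theorems or the computations in [9]. It shows that, for large $n$, the test problems lie outside the class covered by those theorems. It does not assert that the iterates meet a singular point.

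## 7 Conclusions

For the entry laws considered here, adding independent noise to a nearly square Wishart matrix produces nonmonotone $P_0$-matrices only in a window of noise levels whose relative width tends to zero. The threshold for a condition on $2^n-1$ minors is thus given asymptotically by one generalized eigenvalue. With a tall factor $A$, there is a window of fixed relative width in which the matrices are nonmonotone $P$-matrices, so that variant does generate such test problems. All these results are asymptotic. We have not determined the rate at which $t_P/t_{\rm mon}$ tends to one, or the value of the threshold in the tall case.
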